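\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\U}{\mathbb U}
\newcommand{\T}{\mathcal T}
\newcommand{\hT}{\widehat{\mathcal T}}

\begin{document}
\title{Robustness to Open-Loop Model Error in Discounted Partially Observed Control: A Characterization and a Sharp Small-Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller is designed on a model, and its feedback may drive the true system to where that model is wrong. Kara and Y\"uksel showed that in discounted partially observed control the resulting loss vanishes if the transition kernels converge weakly and continuously and the channel is continuous in total variation. We determine the exact condition on the models and the optimal H\"older exponent, for bounded costs and a known channel.

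Suppose that the open-loop path laws of the true model are relatively compact. Then the costs converge uniformly over feedback policies, for all such channels and all time-varying costs equicontinuous in the state, if and only if the open-loop path laws converge weakly, uniformly in the actions. The models need be neither continuous nor Markov.

Suppose next that the cost and the observation density are $\alpha$-H\"older in the state, the latter with an integrable constant, and that the open-loop $p$-Wasserstein error up to time $t$ is at most $L^t\epsilon$. Then the loss is $O(\epsilon^\alpha)$ whenever $\beta L^\alpha G_{\alpha/p}<1$. Here $\beta$ is the discount factor and $G$ is an explicit loop gain, determined by the channel and the number of actions. If the product exceeds one, the bound fails for every method of design on a countable-state system observed through the same sensor. We give applications to dependent noise, to setwise convergence, and to learned models that are accurate only on average.
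\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
We ask how well a model predicts the performance of feedback policies when it is only known to be accurate without feedback.

The state space $\X$ is a Borel subset of a complete separable metric space. Its metric $d$ is truncated so that $d\le1$. The observation space $\Y$ and the action space $\U$ are Borel spaces, and $A=|\U|\in\{2,3,\dots,\infty\}$. We write $x_{[0,t]}=(x_0,\dots,x_t)$ and $\|\mu-\nu\|_{TV}=2\sup_B|\mu(B)-\nu(B)|$.

A \emph{model} $\T$ consists of a law for $X_0$ and stochastic kernels $\T(dx_{t+1}|x_{[0,t]},u_{[0,t]})$, $t\ge0$. It is \emph{Markov} if these are all given by one kernel $\T(dx_{t+1}|x_t,u_t)$. Given $X_t$ and the past, the observation $Y_t$ has law $Q(\cdot|X_t)$. A policy $\gamma\in\Gamma$ is a sequence of Borel maps, with $U_t=\gamma_t(Y_{[0,t]})$. For Borel costs $c_t:\X\times\U\to[0,1]$ and $\beta\in(0,1)$, put $H=1/(1-\beta)$ and
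\[
J_\beta(\T,\gamma)=E^{\T,\gamma}\Big[\sum_{t\ge0}\beta^tc_t(X_t,U_t)\Big],\qquad J_\beta^*(\T)=\inf_{\gamma\in\Gamma}J_\beta(\T,\gamma).
\]
We compare a true model $\T$ and an incorrect model $\hT$ through
\[
\Delta(\T,\hT)=\sup_{\gamma\in\Gamma}|J_\beta(\T,\gamma)-J_\beta(\hT,\gamma)|.
\]
This quantity controls both continuity of the optimal cost and robustness. Indeed, if $\hat\gamma$ is $\eta$-optimal for $\hT$, then
\begin{equation}\label{eq:loss}
|J_\beta^*(\T)-J_\beta^*(\hT)|\le\Delta(\T,\hT),\qquad J_\beta(\T,\hat\gamma)-J_\beta^*(\T)\le2\Delta(\T,\hT)+\eta .
\end{equation}

For $u\in\U^t$, the \emph{open-loop law} $P_t^u$ is the law of $X_{[0,t]}$ under $\T$ when the fixed actions $u_0,\dots,u_{t-1}$ are applied. The open-loop laws of $\hT$ and $\T_n$ are $\widehat P_t^u$ and $P_{n,t}^u$.

All channels in this paper are \emph{dominated}: $Q(dy|x)=\ell(y|x)q(dy)$, with $q$ $\sigma$-finite and $\ell$ jointly Borel. A channel that is continuous in total variation is dominated by $\sum_j2^{-j}Q(\cdot|x^j)$, for any dense sequence $(x^j)$. For $y\in\Y^t$, let $\gamma(y)\in\U^t$ be the actions that $\gamma$ takes on observing $y$. By Fubini's theorem, for Borel $g\ge0$,
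\begin{equation}\label{eq:static}
E^{\T,\gamma}\big[g(X_{[0,t]},Y_{[0,t-1]})\big]=\int_{\Y^t}\int g(x,y)\prod_{k<t}\ell(y_k|x_k)\,P_t^{\gamma(y)}(dx)\,q^t(dy).
\end{equation}
This is the classical change of measure, or static reduction \cite{Wit}. We study three problems.

\smallskip
\noindent\textbf{Problem P1: The exact condition on the models.} For which sequences of models does $\Delta(\T,\T_n)\to0$?

\smallskip
\noindent\textbf{Problem P2: Amplification by feedback.} If the open-loop laws are close, how large can the loss be? Can another method of design make it smaller?

\smallskip
\noindent\textbf{Problem P3: Learned models.} What can be guaranteed for a learned model that is discontinuous, or accurate only on average?

\subsection{Literature review}
Continuity of the value in the transition kernel was studied for fully observed problems by Langen \cite{Lan} and M\"uller \cite{Mul}. The result that we improve is due to Kara and Y\"uksel \cite[Theorems 2.2, 2.3 and 3.3]{KY}. They prove $\Delta(\T,\T_n)\to0$ for weakly continuous Markov models with a common prior, assuming that
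\begin{equation}\label{eq:cc}
\T_n(\cdot|x_n,u_n)\to\T(\cdot|x,u)\text{ weakly whenever }(x_n,u_n)\to(x,u),
\end{equation}
that $\U$ is compact, that the cost is bounded and continuous, and that $Q$ is continuous in total variation. They give a rate only for errors that are uniformly small in total variation. Under setwise convergence their positive results concern fully observed systems.

Average costs were treated in \cite{KRY}, and Wasserstein rates for fully observed problems in \cite{ZSY}. The closest quantitative work is that of Demirci, Kara and Y\"uksel \cite{DKY}, who bound the loss in partially observed problems by the supremum over $(x,u)$ of the one-step error. Their Wasserstein bounds on the loss pass through the filter kernel. They use a compact state space, a Lipschitz transition kernel and contraction conditions. They also cover channel errors and average costs, which we do not consider. All these works compare one-step kernels.

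For a controller that sees a process exactly, weak convergence of path laws is known to be insufficient, and one needs an adapted topology \cite{BBBE}. For uncontrolled processes, smoothing by noise brings the adapted and the ordinary Wasserstein distances together \cite{BLPW}. Here the path law itself depends on the actions, and this dependence is what amplifies the error.

Information-theoretic comparisons of closed-loop and open-loop performance within a single model appear in \cite{TL,MMP}. Our Lemma \ref{lem:gain} interpolates between two known arguments. One is Arimoto's strong converse \cite{Ari} in its form with feedback \cite{PV}; see \cite{EGI} for related bounds on probabilities of events. The other is the factor $A^t$ obtained by summing over action sequences, familiar from \cite{KMN}. Our lower bound uses codes that attain the strong converse exponent, whose existence for finite channels is due to Dueck and K\"orner \cite{DK}.

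\subsection{Open-loop convergence, the loop gain, and examples}
Give $\X^{t+1}$ the metric $d_t(x,x')=\max_{k\le t}d(x_k,x_k')$, and let $W_p$ be the Wasserstein distance of order $p\in[1,\infty)$.

\begin{definition}
For $L\ge1$, the \emph{open-loop errors} between $\T$ and $\hT$ are
\[
e_{p,t}(\T,\hT)=\sup_{u\in\U^t}W_p(P_t^u,\widehat P_t^u),\qquad D_{p,L}(\T,\hT)=\sup_{t\ge0}L^{-t}e_{p,t}(\T,\hT).
\]
We say that $\T_n\to\T$ \emph{in open loop} if $e_{1,t}(\T,\T_n)\to0$ for every $t$.
\end{definition}

Since $d\le1$, every $W_p$ metrizes weak convergence. For any $p$ and any $L>1$, open-loop convergence is therefore equivalent to $D_{p,L}(\T,\T_n)\to0$. The couplings in this definition need not be causal, and they may depend on the whole action sequence.

\begin{definition}
For $s\in[0,1)$ let
\[
K_s=\sup_\mu\int\Big(\int\ell(y|x)^{1/(1-s)}\mu(dx)\Big)^{1-s}q(dy),
\]
where $\mu$ ranges over finitely supported probability measures on $\X$, and let $K_1=\lim_{s\uparrow1}K_s$. The \emph{loop gain} of order $a\in(0,1]$ is
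\[
G_a=\inf_{0\le s\le a}K_s\,A^{a-s}\quad\text{if }A<\infty,\qquad G_a=K_a\quad\text{if }A=\infty .
\]
\end{definition}

The number $K_s$ does not depend on $q$, is nondecreasing in $s$, and satisfies $K_0=1$. Moreover, $s^{-1}\log K_s$ is the R\'enyi capacity of order $1/(1-s)$ \cite{Csi}. Here are three examples.
\begin{itemize}
\item[(i)] A noiseless sensor with $N$ readings has $K_s=N^s$ and $G_a=\min(N,A)^a$.
\item[(ii)] A binary symmetric sensor with error probability $\delta\le1/2$ has $G_1=2(1-\delta)$.
\item[(iii)] Let $Y_t=h(X_t)+V_t$ with $V_t\sim N(0,\sigma^2I)$, and put $S=\sup|h|^2/(2\sigma^2)$. Jensen's inequality with $q=N(0,\sigma^2I)$ gives $G_a\le K_a\le\exp(aS/(1-a))$ for $a<1$, whatever the action space.
\end{itemize}

\subsection{Summary of results}
The qualitative results use the first of the following assumptions, and the main rate uses the second. Neither requires continuity of the dynamics.

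\begin{assumption}\label{as:tight}
For every $t$, the set $\{P_t^u:u\in\U^t\}$ of open-loop laws of the true model is relatively compact in the weak topology.
\end{assumption}

This holds if $\U$ is finite, if $\X$ is compact, or under the hypotheses of \cite{KY} recalled above.

\begin{assumption}\label{as:holder}
For some $\alpha\in(0,1]$, some $L_c<\infty$ and some Borel $\zeta\ge0$ with $L_Q:=\int\zeta\,dq<\infty$, and for all $t,x,x',u,y$,
\[
|c_t(x,u)-c_t(x',u)|\le L_c\,d(x,x')^\alpha,\qquad|\ell(y|x)-\ell(y|x')|\le\zeta(y)\,d(x,x')^\alpha .
\]
\end{assumption}

The condition on $\ell$ holds for finite $\Y$ with $\alpha$-H\"older observation probabilities. It also holds in example (iii) when $h:\X\to\mathbb R^k$ is bounded and $\alpha$-H\"older. We prove the following.
\begin{itemize}
\item Under Assumption \ref{as:tight}, open-loop convergence is necessary and sufficient for $\Delta(\T,\T_n)\to0$ to hold for all channels continuous in total variation and all time-varying costs equicontinuous in the state (Theorem \ref{thm:iff}).
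\item This contains the theorem of \cite{KY}. It also covers dependent noise, and the setwise hypotheses of \cite{KY} with any dominated channel (Corollaries \ref{cor:weak} and \ref{cor:set}).
\item Under Assumption \ref{as:holder}, if $\beta L^\alpha G_{\alpha/p}<1$, then $\Delta\le C\,D_{p,L}^\alpha$ for all pairs of models (Theorem \ref{thm:upper}).
\item If $\beta L^\alpha G_{\alpha/p}>1$, no such bound holds over the systems with the given sensor and action set. This is so both for the optimal cost and for the loss of any design (Theorem \ref{thm:lower}).
\item For an $L$-Lipschitz Markov kernel, H\"older cost and channel, and a uniform one-step error, the threshold is $\beta L^\alpha=1$. No compactness or filter contraction is needed (Theorem \ref{thm:onestep}).
\item For Markov models with a common prior, an \emph{average} one-step total variation error $\delta$ in open loop gives a loss $O(\delta^\alpha)$ if $\beta G_\alpha<1$, with no regularity of the dynamics, the cost or the density (Corollary \ref{cor:avg}).
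\end{itemize}

\section{Continuity and Robustness under Open-Loop Convergence}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:iff}
Let $\T$ satisfy Assumption \ref{as:tight}, and let $\T_n$ be arbitrary models. The following are equivalent.
\begin{itemize}
\item[(a)] $\T_n\to\T$ in open loop.
\item[(b)] $\Delta(\T,\T_n)\to0$ for every observation space, every channel that is continuous in total variation, and all costs $(c_t)$ such that each family $\{c_t(\cdot,u):u\in\U\}$ is equicontinuous at every point.
\end{itemize}
\end{theorem}

\begin{proof}
We first note that (a) is equivalent to
\begin{equation}\label{eq:prod}
\sup_{u\in\U^t}\Big|\int\prod_{k=0}^t\phi_k(x_k)\,(P_{n,t}^u-P_t^u)(dx)\Big|\to0\quad\text{for all $t$ and all continuous }\phi_k:\X\to[0,1].
\end{equation}
Indeed, by Assumption \ref{as:tight} it suffices to test either condition along subsequences and choices $u^n\in\U^t$ for which $P_t^{u^n}$ has a weak limit $\nu$. Each condition then says that $P_{n,t}^{u^n}\to\nu$ weakly. For \eqref{eq:prod} this follows from the portmanteau theorem, because the indicator of an open subset of $\X^{t+1}$ is an increasing limit of linear combinations of such products.

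\emph{(b) implies (a).} Let $\Y=\{0,1\}^{t+1}$. Given the state $x$, let the coordinates of the observation be independent, coordinate $k$ being $1$ with probability $\phi_k(x)$. Fix distinct actions $b,b'$. Let $c_t(x,v)=1_{\{v=b\}}$ and $c_k=0$ for $k\ne t$. Consider the policy that plays $u\in\U^t$ first. At time $t$ it plays $b$ if coordinate $k$ of $Y_k$ equals $1$ for all $k\le t$, and $b'$ otherwise. Its cost under $\T$ is $\beta^t\int\prod_k\phi_k(x_k)P_t^u(dx)$, and similarly under $\T_n$. So (b) gives \eqref{eq:prod}.

\emph{(a) implies (b).} Because of the discount, it suffices to show that the expected cost of a fixed stage $t$ converges uniformly in $\gamma$. Fix $\eta>0$. Cover $\X$ by open sets $O_j\ni x^j$, $j\ge1$, on which
\[
\|Q(\cdot|x)-Q(\cdot|x^j)\|_{TV}\le\eta,\qquad\sup_u|c_t(x,u)-c_t(x^j,u)|\le\eta .
\]
Let $(\phi_j)$ be a continuous partition of unity subordinate to this cover.

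Modify the system as follows. At time $k$, draw a label $N_k$, equal to $j$ with probability $\phi_j(X_k)$, and then draw $Y_k$ from $Q(\cdot|x^{N_k})$. At time $t$, charge $c_t(x^{N_t},U_t)$. In every model and under every policy, this changes the expected cost of stage $t$ by at most $(t+2)\eta$.

Write each $Y_k$ as a function of $N_k$ and an independent uniform variable, and condition on these uniform variables. The actions become causal functions of the labels, and the cost becomes a $[0,1]$-valued function of the labels. For $j=(j_0,\dots,j_t)$, let $u(j)\in\U^t$ be the resulting actions, and put
\[
\theta(j|u)=\int\prod_{k=0}^t\phi_{j_k}(x_k)\,P_t^u(dx).
\]
Define $\theta_n$ likewise from $\T_n$. The labels have law $j\mapsto\theta(j|u(j))$ under $\T$ and $j\mapsto\theta_n(j|u(j))$ under $\T_n$. Hence, for any finite set $F$ of label sequences, the two expected costs differ by at most
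\begin{equation}\label{eq:labels}
\sum_j\big(\theta(j|u(j))-\theta_n(j|u(j))\big)^+\le\sum_{j\in F}\sup_u|\theta(j|u)-\theta_n(j|u)|+\Pr{}^{\T}(N_{[0,t]}\notin F).
\end{equation}

Take $F=\prod_{k\le t}\{1,\dots,m_k\}$. Summing over the possible values of $N_{[0,k-1]}$ gives
\[
\Pr{}^{\T}(N_i\le m_i\text{ for }i<k,\ N_k>m_k)\le m_0\cdots m_{k-1}\sup_{u\in\U^k}\int\Big(1-\sum_{j\le m_k}\phi_j(x_k)\Big)P_k^u(dx).
\]
By Dini's theorem on the compact closure of $\{P_k^u\}$, the supremum tends to $0$ as $m_k\to\infty$. Choose $m_0,\dots,m_t$ in turn so that each right side is at most $\eta$. The set $F$ then depends neither on the policy nor on the uniform variables. The sum over $F$ in \eqref{eq:labels} tends to $0$ by \eqref{eq:prod}. So the upper limit of the stage-$t$ error, taken uniformly in $\gamma$, is at most $2(t+2)\eta+(t+1)\eta$. Let $\eta\to0$.
\end{proof}

The necessity concerns convergence that is uniform over policies, and its proof uses a time-varying cost.

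\subsection{Weak convergence of kernels and of noise processes}
We use two convergence theorems \cite{Lan,Ser}. Let $g_n$ be uniformly bounded Borel functions. Then $\int g_n\,d\mu_n\to\int g\,d\mu$ in each of the following cases:
\begin{itemize}
\item[(W)] $\mu_n\to\mu$ weakly, and $g_n(x_n)\to g(x)$ whenever $x_n\to x$;
\item[(S)] $\mu_n\to\mu$ setwise, and $g_n\to g$ pointwise.
\end{itemize}
When $\U$ is a compact metric space, a subsequence argument shows that Assumption \ref{as:tight} and open-loop convergence both follow from
\begin{equation}\label{eq:seq}
P_{n,t}^{u^n}\to P_t^u\ \text{ and }\ P_t^{u^n}\to P_t^u\ \text{ weakly, whenever }u^n\to u\text{ in }\U^t.
\end{equation}

\begin{corollary}\label{cor:weak}
Let $\U$ be compact, the costs continuous, and $Q$ continuous in total variation. Then $\Delta(\T,\T_n)\to0$ in each of the following cases.
\begin{itemize}
\item[(i)] The models are Markov with a common prior, $\T$ is weakly continuous, and \eqref{eq:cc} holds.
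\item[(ii)] All models obey $X_{t+1}=f(X_t,U_t,W_t)$, with $f$ continuous and $W_t$ in a Polish space. The process $(X_0,W_0,W_1,\dots)$ is independent of the observation noise but otherwise arbitrary, and its finite-dimensional laws under $\T_n$ converge weakly to those under $\T$.
\end{itemize}
\end{corollary}

\begin{proof}
Compactness of $\U$ gives the equicontinuity of the costs, so we only verify \eqref{eq:seq}. In case (i), take a bounded continuous function of $x_{[0,t]}$ and integrate out $x_t,x_{t-1},\dots,x_0$ in turn, applying (W) at each step.

In case (ii), disintegrating the open-loop laws \cite[Proposition 7.27]{BS} gives a model in our sense. It has the same closed-loop laws as the given system, since \eqref{eq:static} holds for that system by conditioning on the noise. The path $X_{[0,t]}$ is a continuous function of $(X_0,W_{[0,t-1]},u)$, so \eqref{eq:seq} follows from the continuous mapping theorem.
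\end{proof}

Case (i) is the theorem of \cite{KY}. In case (ii) the conditional laws of the noise need not converge. For example, the noise under $\T_n$ may be a deterministic function of its first value while the limiting noise is i.i.d.

\subsection{Setwise convergence}

\begin{corollary}\label{cor:set}
Let $\U$ be compact, $Q$ any dominated channel, and $c_t=c$ Borel and continuous in $u$. Let the models be Markov with a common prior. Suppose that, for every $x$ and whenever $u_n\to u$, both $\T_n(\cdot|x,u_n)$ and $\T(\cdot|x,u_n)$ converge setwise to $\T(\cdot|x,u)$. Then $\Delta(\T,\T_n)\to0$.
\end{corollary}

\begin{proof}
The map $x\mapsto(\ell(\cdot|x),c(x,\cdot))$ is Borel, with values in the separable Banach space $L^1(q)\times C(\U)$. Identify $\X$ with the graph of this map, which is a Borel set, and use the truncated product metric. This leaves the Borel sets of $\X$ unchanged. In the new metric, $Q$ is continuous in total variation and $\{c(\cdot,u)\}$ is equicontinuous. Integrating out one coordinate at a time and applying (S) shows that the limits in \eqref{eq:seq} hold setwise. They therefore hold weakly in the new metric, and Theorem \ref{thm:iff} applies.
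\end{proof}

Thus \cite[Assumption 1.3]{KY}, used there for fully observed systems, suffices for every dominated channel. The counterexample behind \cite[Theorem 2.4]{KY} does not satisfy this assumption.

\section{Rates of Continuity and Robustness}
Throughout this section $p\in[1,\infty)$, $L\ge1$ and $\alpha\in(0,1]$.

\subsection{Absence of a H\"older bound when the loop gain is large}
A \emph{code} of length $m$ and size $M$ is a list of words $x^z=(x^z_0,\dots,x^z_{m-1})\in\X^m$, $1\le z\le M$. If a uniformly chosen word is sent through $Q$, maximum likelihood decoding succeeds with probability
\[
\rho=\frac1M\int\max_z\prod_{i<m}\ell(y_i|x_i^z)\,q^m(dy).
\]
The next lemma is proved in Appendix \ref{app:code}.

\begin{lemma}\label{lem:code}
For $a\in(0,1]$, the supremum of $(M^a\rho)^{1/m}$ over all codes with $M\le A^m$ is at least $G_a$.
\end{lemma}

We say that a system with state space $\X'$ \emph{uses the sensor} $Q$ if its channel is $Q(\cdot|h(\cdot))$ for a Borel map $h:\X'\to\X$. The loop gain of such a system is at most that of $Q$.

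\begin{theorem}\label{thm:lower}
Let $Q$ be any dominated channel, and suppose that $\beta L^\alpha G_{\alpha/p}>1$. There is a system with a countable state space, action set $\U$ and a time-invariant cost, which uses the sensor $Q$, satisfies Assumption \ref{as:holder}, and has the following property. There are Markov models $\T,\T_n^+,\T_n^-$ with a common prior, and positive numbers $\delta_n\to0$ and $\kappa_n$ with $\kappa_n/\delta_n^\alpha\to\infty$, such that
\begin{itemize}
\item[(i)] $D_{p,L}(\T,\T_n^\pm)\le\delta_n$;
\item[(ii)] $J_\beta^*(\T)-J_\beta^*(\T_n^\pm)\ge\kappa_n$;
\item[(iii)] every policy $\gamma$, even a randomized one, satisfies $\max_\pm\big[J_\beta(\T_n^\pm,\gamma)-J_\beta^*(\T_n^\pm)\big]\ge\kappa_n$.
\end{itemize}
\end{theorem}

By (iii), a designer who knows $\T$ and the error bound $\delta_n$ cannot guarantee a loss of order $\delta_n^\alpha$ by any method.

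\begin{proof}
The system sends random messages through the sensor, and the models differ only if the controller repeats all of them through its actions. By Lemma \ref{lem:code} there is a code with $M\le A^m$ and
\begin{equation}\label{eq:goodcode}
(\beta L^\alpha)^mM^{\alpha/p}\rho>1 .
\end{equation}
Choose distinct action words $w^1,\dots,w^M\in\U^m$ and a Borel map $\psi$ from $\U$ onto $\{-1,1\}$.

Let $Z_0,Z_1,\dots$ be independent and uniform on $\{1,\dots,M\}$, and let $Z_{-1}=1$. Block $j$ consists of the times $t=jm+i$ with $0\le i<m$. At such a time the state is
\[
(t,Z_j,Z_{j-1},F_t,B_t),\qquad F_t\in\{0,1\},\quad B_t\in\{-1,0,1\}.
\]
The observation has law $Q(\cdot|x_i^{Z_j})$, and the cost is $\frac12(1-B_t\psi(U_t))$. The flag satisfies $F_0=\dots=F_m=1$ and
\[
F_{t+1}=F_t\,1\{U_t=w_i^{Z_{j-1}}\}\qquad(t=jm+i,\ j\ge1).
\]
Put $t_n=(n+1)m$. Then $F_{t_n}=1$ exactly when the actions in blocks $1,\dots,n$ spell $w^{Z_0},\dots,w^{Z_{n-1}}$. Under $\T$, let $B_t=0$ for all $t$. Under $\T_n^\pm$, let $B_{t_n}=\pm F_{t_n}$ and $B_t=0$ at all other times.

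These are Markov models on a countable set, to which we give the discrete metric. Assumption \ref{as:holder} holds with $L_c=1$ and with $\zeta$ the maximum of the finitely many densities in use.

Under a fixed action sequence, $F_{t_n}=1$ has probability at most $M^{-n}$, because the words $w^z$ are distinct. Couple the models by using the same messages. This gives $e_{p,t}=0$ for $t<t_n$ and $e_{p,t}\le M^{-n/p}$ for $t\ge t_n$. So (i) holds with $\delta_n=L^{-t_n}M^{-n/p}$.

Under $\T$ every policy costs $H/2$. Under $\T_n^\pm$, consider the policy that decodes each of $Z_0,\dots,Z_{n-1}$ from its own block and spells the corresponding word in the next block. At time $t_n$ it plays an action with $\psi=\pm1$. The decoding successes are independent, so $F_{t_n}=1$ has probability $\rho^n$. Hence (ii) holds with $\kappa_n=\frac12\beta^{t_n}\rho^n$.

The coordinate $B$ affects neither the observations nor the other coordinates. So $J_\beta(\T_n^+,\gamma)+J_\beta(\T_n^-,\gamma)=H$ for every $\gamma$. One of the two terms is at least $H/2$, which gives (iii). Finally, by \eqref{eq:goodcode},
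\[
\frac{\kappa_n}{\delta_n^\alpha}=\frac12(\beta L^\alpha)^m\big[(\beta L^\alpha)^mM^{\alpha/p}\rho\big]^n\to\infty .
\]
Since $\kappa_n\le1$, this also shows that $\delta_n\to0$.
\end{proof}

At each fixed state, the kernels $\T_n^\pm$ and $\T$ agree for all large $n$. For finite $\U$, this example therefore meets all the continuity and convergence hypotheses of \cite{KY}.

\subsection{A small-gain condition for a H\"older bound}
The next lemma, proved in Appendix \ref{app:gain}, limits how far feedback can raise an expectation above its open-loop size.

\begin{lemma}\label{lem:gain}
Let $Q$ be dominated and $a\in(0,1]$, with $G_a<\infty$. For every model, every policy, every $t\ge0$ and every Borel $g:\X^{t+1}\times\U^t\to[0,1]$,
\[
E^{\T,\gamma}\big[g(X_{[0,t]},U_{[0,t-1]})\big]\le G_a^{\,t}\,\sup_{u\in\U^t}\Big(\int g(x,u)^{1/a}P_t^u(dx)\Big)^a .
\]
\end{lemma}

Under Assumption \ref{as:holder} we have $\ell(\cdot|x)\le\ell(\cdot|x')+\zeta$ for all $x,x'$, so that $G_a\le K_1\le1+L_Q$. We come to the main result.

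\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:holder}, any two models satisfy
\begin{equation}\label{eq:main}
\Delta(\T,\hT)\le\sum_{t\ge0}\big(L_c+(t+1)L_Q\big)\,(\beta G_{\alpha/p})^t\,e_{p,t}(\T,\hT)^\alpha .
\end{equation}
In particular, with $D=D_{p,L}(\T,\hT)$,
\[
\Delta(\T,\hT)\le\frac{L_c+L_Q}{(1-\beta L^\alpha G_{\alpha/p})^2}\,D^\alpha\qquad\text{if }\ \beta L^\alpha G_{\alpha/p}<1 .
\]
If $\beta L^\alpha G_{\alpha/p}=1$ and $D>0$, then $\Delta(\T,\hT)\le C\,D^\alpha(1+\log(1/D))^2$, where $C$ depends only on $\beta,L_c,L_Q$.
\end{theorem}

By \eqref{eq:loss}, these bounds apply to the error in the optimal cost and, with a factor $2$, to the loss of any policy that is optimal for $\hT$.

\begin{proof}
Fix $\gamma$ and $t$. For $y\in\Y^t$ put
\[
\tilde c_y(x_t)=\int c_t\big(x_t,\gamma_t(y,y')\big)Q(dy'|x_t),\qquad\Phi_y(x)=\tilde c_y(x_t)\prod_{k<t}\ell(y_k|x_k).
\]
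The function $\tilde c_y$ takes values in $[0,1]$ and is $\alpha$-H\"older with constant $L_c+L_Q$. By \eqref{eq:static}, the expected cost of stage $t$ under $\T$ minus that under $\hT$ equals
\[
\Delta_t=\int\!\!\int\Phi_y(x)\,\big(P_t^{\gamma(y)}-\widehat P_t^{\gamma(y)}\big)(dx)\,q^t(dy).
\]

Let $\pi^u$ be a $W_p$-optimal coupling of $P_t^u$ and $\widehat P_t^u$. For a bounded continuous transport cost on a Polish space, optimal couplings can be chosen measurably in their marginals \cite[Corollary 5.22]{Vil}; we apply this in the space containing $\X^{t+1}$. Write $\pi^u(dx,dx')=P_t^u(dx)\pi^u(dx'|x)$, with a kernel that is Borel in $(x,u)$ \cite[Proposition 7.27]{BS}. Define
\[
g(x,u)=\int d_t(x,x')^\alpha\,\pi^u(dx'|x)\in[0,1].
\]
By Jensen's inequality, $\int g(x,u)^{p/\alpha}P_t^u(dx)\le e_{p,t}^p$. So Lemma \ref{lem:gain}, with $a=\alpha/p$, gives
\begin{equation}\label{eq:gbound}
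E^{\T,\gamma'}\big[g(X_{[0,t]},U_{[0,t-1]})\big]\le G_{\alpha/p}^{\,t}\,e_{p,t}^\alpha\qquad\text{for every }\gamma'\in\Gamma .
\end{equation}

Since $\pi^u$ may anticipate the actions, we need a bound in which all likelihoods are evaluated along the same path. For nonnegative numbers,
\[
\prod_ka_k-\prod_kb_k\le\sum_k(a_k-b_k)^+\prod_{j\ne k}a_j ,
\]
as one sees by replacing $b_k$ with $\min(a_k,b_k)$ and telescoping. Hence
\[
\Phi_y(x)-\Phi_y(x')\le d_t(x,x')^\alpha\Big[(L_c+L_Q)\prod_{j<t}\ell(y_j|x_j)+\sum_{k<t}\zeta(y_k)\prod_{j<t,\,j\ne k}\ell(y_j|x_j)\Big].
\]
The bracket does not involve $x'$. Integrating against $\pi^{\gamma(y)}(dx,dx')\,q^t(dy)$ therefore turns $d_t(x,x')^\alpha$ into $g(x,\gamma(y))$.

Let $\gamma^{k,\bar y}$ be the policy that acts like $\gamma$ but substitutes the constant $\bar y$ for $Y_k$. In \eqref{eq:static} for this policy, the factor $\ell(y_k|x_k)$ integrates to one. So, integrating over $y_k$ last in the $k$th term,
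\[
\Delta_t\le(L_c+L_Q)\,E^{\T,\gamma}[g]+\sum_{k<t}\int\zeta(\bar y)\,E^{\T,\gamma^{k,\bar y}}[g]\,q(d\bar y).
\]
Apply \eqref{eq:gbound}, and then repeat the argument with the two models exchanged. This gives
\[
|\Delta_t|\le\big(L_c+(t+1)L_Q\big)\,G_{\alpha/p}^{\,t}\,e_{p,t}^\alpha .
\]
Multiplying by $\beta^t$ and summing proves \eqref{eq:main}. The second claim follows from $e_{p,t}\le L^tD$ and $\sum_t(t+1)z^t=(1-z)^{-2}$.

In the boundary case let $N=\lceil\log(1/D)/\log(1/\beta)\rceil$, noting that $D\le1$. The stages $t<N$ contribute at most $(L_c+L_Q)N^2D^\alpha$. The remaining stages contribute at most $H\beta^N\le HD^\alpha$.
\end{proof}

\begin{remark}
For Lipschitz data, the two theorems determine the optimal exponent. Assumption \ref{as:holder} with $\alpha=1$ implies it for every smaller $\alpha$, since $d\le1$. Interpolation of $L^r(\mu)$ norms and H\"older's inequality give $K_s\le K_{s'}^{s/s'}$ for $0<s\le s'\le1$. Taking $s=s'a/a'$, we obtain $G_a\le G_{a'}^{a/a'}$ for $a\le a'$. Hence $(\beta L^\alpha G_{\alpha/p})^{1/\alpha}$ is strictly increasing in $\alpha$ and tends to $0$ as $\alpha\to0$. So
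\[
\alpha^*=\sup\{\alpha\in(0,1]:\beta L^\alpha G_{\alpha/p}<1\}
\]
is positive. The H\"older bound holds for all $\alpha<\alpha^*$, and it fails in the sense of Theorem \ref{thm:lower} for all $\alpha\in(\alpha^*,1]$. For a noiseless sensor with $N$ readings and the discrete metric,
\[
\alpha^*=\min\Big\{1,\ \frac{\log(1/\beta)}{\log L+p^{-1}\log\min(N,A)}\Big\}.
\]
\end{remark}

\subsection{Uniform one-step errors}
If the true kernel is Lipschitz and the error is small at every state and action, the loop gain drops out. The resulting threshold is the one known for H\"older continuity of the value function of an uncontrolled system; see \cite{HP} and its references, where the same type of example is used.

\begin{theorem}\label{thm:onestep}
Let $\T,\hT$ be Markov with a common prior, and put $\epsilon=\sup_{x,u}W_1(\T(\cdot|x,u),\hT(\cdot|x,u))$. Suppose that the costs are as in Assumption \ref{as:holder} and that, for all $x,x',u$,
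\[
W_1(\T(\cdot|x,u),\T(\cdot|x',u))\le L\,d(x,x'),\qquad\|Q(\cdot|x)-Q(\cdot|x')\|_{TV}\le L_Q\,d(x,x')^\alpha .
\]
If $\beta L^\alpha<1$, then
\[
\Delta(\T,\hT)\le\frac{\beta H(L_c+HL_Q)}{1-\beta L^\alpha}\,\epsilon^\alpha .
\]
If $\beta L^\alpha>1$, there is such a system for which $|J_\beta^*(\T)-J_\beta^*(\hT)|/\epsilon^\alpha$ is unbounded over $\hT$.
\end{theorem}

\begin{proof}
Consider the $N$-stage discounted cost under $\T$ as a function of the initial state. Let $C_N$ be the supremum of its $\alpha$-H\"older constant over all policies and all cost sequences with constant $L_c$. Then $C_0=0$. An $(N+1)$-stage cost has the form
\[
\int\Big[c_0(x,\gamma_0(y))+\beta\int v_y(x_1)\,\T(dx_1|x,\gamma_0(y))\Big]Q(dy|x),
\]
where each $v_y$ is an $N$-stage cost and the bracket lies in $[0,H]$. By Jensen's inequality, $|\int v_y\,d(\mu-\nu)|\le C_NW_1(\mu,\nu)^\alpha$. Hence $C_{N+1}\le L_c+HL_Q+\beta L^\alpha C_N$. So every infinite-horizon cost has H\"older constant at most $C=(L_c+HL_Q)/(1-\beta L^\alpha)$.

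Replace $\T$ by $\hT$ one transition at a time, starting with the first. This gives
\begin{equation}\label{eq:hybrid}
J_\beta(\hT,\gamma)-J_\beta(\T,\gamma)=\sum_{k\ge0}\beta^{k+1}E^{\hT,\gamma}\int v_{Y_{[0,k]}}(x)\,(\hT-\T)(dx|X_k,U_k).
\end{equation}
Here $v_{Y_{[0,k]}}\in[0,H]$ is the cost from time $k+1$ on, under $\T$ and the continuation of $\gamma$. Each integral is at most $C\epsilon^\alpha$ in absolute value, which proves the bound.

For the last claim take $\X=[-\frac12,\frac12]$, $X_0=0$, the cost $\frac12+x$, and an uninformative channel. Let $\T$ send $x$ to $Lx$, and let $\hT$ send $x$ to $Lx+\epsilon$, both clipped to $\X$. Take $\epsilon=L^{-k}/2$. The state stays at $0$ under $\T$. Under $\hT$ it is nonnegative and equals $\frac12$ at time $k+1$. So the optimal costs differ by at least $\beta^{k+1}/2$, and $\beta^kL^{k\alpha}\to\infty$.
\end{proof}

For Lipschitz data the bound is linear as soon as $\beta L<1$, whatever $L_Q$ is, and a H\"older bound holds for every $\beta$ and $L$. By comparison, the Lipschitz constant of the filter kernel in \cite[Theorem 2.4]{DKY} grows with $L_Q$ and with the diameter of $\X$.

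\section{Implications for Learned Models}
A kernel fitted to data is usually accurate on average over the states visited, and not uniformly. If this holds for the open-loop experiments, Lemma \ref{lem:gain} transfers it to all feedback policies.

\begin{corollary}[to Lemma \ref{lem:gain} and Theorem \ref{thm:lower}]\label{cor:avg}
Let $Q$ be dominated, let the costs be Borel, and let $\T,\hT$ be Markov with a common prior. Put
\[
g(x,u)=\tfrac12\|\T(\cdot|x,u)-\hT(\cdot|x,u)\|_{TV},\qquad\delta=\sup_{k\ge0}\ \sup_{u\in\U^{k+1}}\int g(x_k,u_k)\,P_{k+1}^u(dx).
\]
If $\alpha\in(0,1]$ and $\beta G_\alpha<1$, then
\[
\Delta(\T,\hT)\le\frac{\delta^\alpha}{(1-\beta)(1-\beta G_\alpha)} .
\]
If $\beta G_\alpha>1$, no bound of the form $C\delta^\alpha$ holds over the systems that use the sensor $Q$.
\end{corollary}

\begin{proof}
The identity \eqref{eq:hybrid} needs no regularity. With the two models exchanged, it gives
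\[
\Delta(\T,\hT)\le H\sum_{k\ge0}\beta^{k+1}\sup_\gamma E^{\T,\gamma}[g(X_k,U_k)].
\]
Since $g^{1/\alpha}\le g$, Lemma \ref{lem:gain} with $t=k+1$ bounds the expectation by $G_\alpha^{k+1}\delta^\alpha$. Summing proves the first claim. For the second, use the models constructed for Theorem \ref{thm:lower} with $p=L=1$. For them, $g(X_k,U_k)$ equals $F_{t_n}$ if $k=t_n-1$ and vanishes otherwise, so $\delta\le M^{-n}=\delta_n$.
\end{proof}

For finitely many actions, empirical noise models are consistent without the continuity hypotheses used for them in \cite[Section 5]{KY}.

\begin{corollary}[to Theorem \ref{thm:iff}]
Let $\U$ be finite, $Q$ dominated, and $c_t=c$ Borel. Let $X_{t+1}=f(X_t,U_t,W_t)$, with $f$ Borel and with i.i.d.\ noise independent of $X_0$. Obtain $\T_n$ by replacing the noise law with the empirical measure of the first $n$ terms of an i.i.d.\ sample. Then $\Delta(\T,\T_n)\to0$ almost surely.
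\end{corollary}

\begin{proof}
Change the metric as in the proof of Corollary \ref{cor:set}. For bounded Borel $\phi$, the integral $\int\phi\,dP_{n,t}^u$ is a $V$-statistic of the sample with a bounded kernel. It is within $O(1/n)$ of the corresponding $U$-statistic, so it converges almost surely to $\int\phi\,dP_t^u$ by the strong law for $U$-statistics. Apply this to a countable convergence-determining class, for all $t$ and $u$. Since $\U$ is finite, $\T_n\to\T$ in open loop almost surely.
\end{proof}

\section{Conclusion}
For channels continuous in total variation, and under Assumption \ref{as:tight}, robustness that is uniform over policies is a property of the open-loop path laws alone. Under Assumption \ref{as:holder}, its rate is governed by the number $\beta L^\alpha G_{\alpha/p}$. The threshold is exact over the systems with a given sensor and action set, although a particular system may do better. At the threshold itself we have not determined whether the logarithmic factor is needed.

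\appendix
\section{Technical Results}
For $s\in[0,1)$ we write $\lambda=1/(1-s)$.

\subsection{Proof of Lemma \ref{lem:gain}}\label{app:gain}
Fix $s\in[0,a]$ with $K_s<\infty$, and with $s=a$ if $A=\infty$. It suffices to prove the inequality with $K_sA^{a-s}$ in place of $G_a$, where $\infty^0=1$. Suppose first that $s<1$.

\emph{Step 1: one observation.} Every finite measure $\mu$ on $\X$ satisfies
\begin{equation}\label{eq:one}
\int\Big(\int\ell(y|x)^\lambda\mu(dx)\Big)^{1-s}q(dy)\le K_s\,\mu(\X)^{1-s}.
\end{equation}
By homogeneity we may take $\mu(\X)=1$. The empirical measures of an i.i.d.\ sample from $\mu$ satisfy \eqref{eq:one} by definition. By the strong law and Fubini's theorem, almost surely their inner integrals converge to that of $\mu$ for $q$-almost every $y$. Fatou's lemma gives \eqref{eq:one}.

\emph{Step 2: several observations.} Put $\Lambda_k(x,y)=\prod_{j<k}\ell(y_j|x_j)$. Let $\nu^y$, $y\in\Y^t$, be a kernel of measures on $\X^{t+1}$ with constant finite mass $C$. Suppose that, for each $k$, the $x_{[0,k]}$-marginal of $\nu^y$ depends only on $y_{[0,k-1]}$. Then
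\begin{equation}\label{eq:many}
\int\Big(\int\Lambda_t^\lambda\,d\nu^y\Big)^{1-s}q^t(dy)\le K_s^t\,C^{1-s}.
\end{equation}
To see this, put $N_k=\int\Lambda_k^\lambda\,d\nu^y$. It depends only on $y_{[0,k-1]}$, and $N_0=C$. We have $N_{k+1}=\int\ell(y_k|x_k)^\lambda\mu(dx_k)$, where $\mu$ is the $x_k$-marginal of $\Lambda_k^\lambda\nu^y$. This measure has mass $N_k$ and does not depend on $y_k$. So \eqref{eq:one} gives $\int N_{k+1}^{1-s}\,q(dy_k)\le K_sN_k^{1-s}$, which is trivial if $N_k=\infty$. Iteration proves \eqref{eq:many}.

\emph{Step 3: interpolation.} Put $w=g^{1/a}$ and $\varepsilon=\sup_u\int w(x,u)P_t^u(dx)$, and define
\[
F_1(y)=\sum_{u\in\U^t}\int w(x,u)\Lambda_t(x,y)^\lambda P_t^u(dx),\qquad F_2(y)=\int\Lambda_t(x,y)^\lambda P_t^{\gamma(y)}(dx).
\]
Factors with exponent $0$ are omitted below, so $F_1$ is needed only when $A<\infty$. Apply \eqref{eq:many} to the fixed measure $\sum_uw(\cdot,u)P_t^u$, and to $\nu^y=P_t^{\gamma(y)}$. The latter has the required marginals because the model and the policy are causal. We obtain
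\[
\int F_1^{1-s}dq^t\le K_s^t(A^t\varepsilon)^{1-s},\qquad\int F_2^{1-s}dq^t\le K_s^t .
\]
Now
\[
g\Lambda_t=w^{s}\,(w\Lambda_t^\lambda)^{a-s}\,(\Lambda_t^\lambda)^{1-a},
\]
and the three exponents sum to one. By \eqref{eq:static} and H\"older's inequality, first in $x$ and then in $y$,
\begin{align*}
E^{\T,\gamma}[g]&\le\varepsilon^s\int F_1^{a-s}F_2^{1-a}\,dq^t
\le\varepsilon^s\Big(\int F_1^{1-s}dq^t\Big)^{\frac{a-s}{1-s}}\Big(\int F_2^{1-s}dq^t\Big)^{\frac{1-a}{1-s}}\\
&\le\varepsilon^sK_s^t(A^t\varepsilon)^{a-s}=(K_sA^{a-s})^t\varepsilon^a .
\end{align*}

It remains to treat $s=a=1$. Apply the result with both parameters equal to $a'<1$, and use $g^{1/a'}\le g$. This gives $E^{\T,\gamma}[g]\le K_{a'}^t(\sup_u\int g\,dP_t^u)^{a'}$. Let $a'\uparrow1$. \qed

\subsection{Proof of Lemma \ref{lem:code}}\label{app:code}
\emph{Step 1: codes of unrestricted size.} We show that
\begin{equation}\label{eq:free}
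\sup_{\text{all codes}}(M^s\rho)^{1/m}\ge K_s\qquad(0\le s\le1).
\end{equation}
For finite channels this is a form of the theorem of \cite{DK}. We give a direct proof for general ones. For $s=0$, use a code with one word. The case $s=1$ follows from the others by letting $s\uparrow1$. So let $0<s<1$, and fix a finitely supported probability measure $\mu$. Put
\[
\Psi(y)=\Big(\int\ell(y|x)^\lambda\mu(dx)\Big)^{1-s},\qquad K=\int\Psi\,dq\in[1,\infty),\qquad\bar q=\frac{\Psi q}{K},
\]
and let $r(x,y)=(\ell(y|x)/\Psi(y))^\lambda$ where $\Psi(y)>0$. Then $\int r(x,y)\mu(dx)=1$. So $r$ is bounded for $x$ in the support of $\mu$, and $\pi=r\cdot(\mu\otimes\bar q)$ is a probability measure. The function $\log r$ is $\pi$-integrable, and $I=\int\log r\,d\pi$ is nonnegative, being a relative entropy.

Fix $\eta>0$. For $x\in\X^m$ and $y\in\Y^m$ put $R(x,y)=\prod_ir(x_i,y_i)$ and
\[
S_y=\{x:|\log R(x,y)-mI|\le m\eta\},\qquad\tau(y)=\int_{S_y}R(x,y)\,\mu^m(dx)\in[0,1].
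\]
By the law of large numbers under $\pi$, we have $\int\tau\,d\bar q^m\to1$ as $m\to\infty$.

Draw $M=\lceil e^{m(I+\eta)}\rceil$ words independently from $\mu^m$. Since $R\le M$ on $S_y$, we have $\mu^m(S_y)\ge\tau(y)/M$. So some word lies in $S_y$ with probability at least $1-e^{-\tau(y)}\ge\tau(y)/2$. Such a word $x$ satisfies
\[
\prod_i\ell(y_i|x_i)=R(x,y)^{1-s}\prod_i\Psi(y_i)\ge e^{m(I-\eta)(1-s)}\prod_i\Psi(y_i).
\]
Consequently
\[
E[M\rho]\ge\tfrac12K^me^{m(I-\eta)(1-s)}\int\tau\,d\bar q^m .
\]
Since $M^{s-1}\ge\frac12e^{-m(I+\eta)(1-s)}$, some code has $M^s\rho\ge\frac14K^me^{-2m\eta}\int\tau\,d\bar q^m$. Take $m$th roots, let $m\to\infty$ and then $\eta\to0$, and take the supremum over $\mu$. This proves \eqref{eq:free}, and hence the lemma when $A=\infty$.

\emph{Step 2: the constraint $M\le A^m$.} Let $A<\infty$, and let $G$ be the supremum in the lemma, so that $1\le G\le A^a$. Associate with each code the point
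\[
(\xi,\chi)=\Big(\frac1m\log M,\ \frac1m\log(M^a\rho)\Big).
\]
The product of two codes, whose words are all concatenations of a word from each, adds their lengths and multiplies their sizes and success probabilities. So the closure $\mathcal C$ of the set of these points is convex. It contains $(0,0)$, the point of a code with one word. By the definition of $G$, it does not meet the open quadrant $\{\xi<\log A,\ \chi>\log G\}$.

Separating these two convex sets gives $b_1,b_2\ge0$, not both zero, such that
\[
b_2(\chi-\log G)\le b_1(\xi-\log A)\qquad\text{on }\mathcal C .
\]
At $(0,0)$ this reads $b_1\log A\le b_2\log G$. Hence $b_2>0$ and $b:=b_1/b_2\in[0,a]$. With $s=a-b$, the separation inequality says that $(M^s\rho)^{1/m}A^{a-s}\le G$ for every code. By \eqref{eq:free}, $G\ge K_sA^{a-s}\ge G_a$. \qed

\end{document}
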